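# Iterating the OGK Estimator: A Sharp 1/p Limit on Outlier Resistance at the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonalized Gnanadesikan–Kettenring (OGK) dispersion estimator is high breakdown for any fixed number of passes. This paper finds how much contamination it withstands when the number of passes is unrestricted. For the OGK functional at contaminated $p$-variate normal distributions, the critical fraction as $p\to\infty$ is asymptotic to $1/(\Delta p)$, where $1/\Delta\approx0.429$ for the MAD and $1/\Delta\approx 0.376$ for the $\tau$ scale.

For large $p$ and contamination a fixed factor below this limit, enough passes bring the estimate within a constant factor of any covariance matrix. A fixed factor above it, there are nearly singular covariance matrices at which the maximum bias grows exponentially with the number of passes. In that range no rule for choosing among the passes has bias bounded over all covariance matrices.

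KEY WORDS: breakdown, maximum bias, multivariate dispersion, outliers, pairwise covariance estimators.

## 1. INTRODUCTION

The *contaminated normal model* for a $p\times1$ random vector $x$ is
$$x\sim(1-\gamma)N_p(\mu,\Sigma)+\gamma H,\tag{1}$$
where $\Sigma$ is positive definite, $0\le\gamma<1/2$, and the outlier distribution $H$ is arbitrary. A *scale functional* $\sigma$ satisfies $\sigma(aY+b)=|a|\sigma(Y)$. It will be normalized to equal 1 at the standard normal distribution $\Phi$.

The *OGK estimator* of Maronna and Zamar (2002) is built from univariate scales. Let $A_0$ be the positive diagonal matrix that gives each coordinate of $A_0x$ scale 1. Given $y=A_tx$, one *pass* forms the Gnanadesikan and Kettenring (1972) matrix $U_t$, with unit diagonal and entries
$$U_{t,jl}=\tfrac14\left[\sigma(y_j+y_l)^2-\sigma(y_j-y_l)^2\right].\tag{2}$$
The rows of $Q_{t+1}$ are an orthonormal basis of eigenvectors of $U_t$, and the positive diagonal matrix $D_{t+1}$ gives each coordinate of $D_{t+1}Q_{t+1}y$ scale 1. Then
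$$A_{t+1}=D_{t+1}Q_{t+1}A_t,\qquad V_k=(A_k^TA_k)^{-1},\tag{3}$$
and $V_k$ is the dispersion estimator after $k$ passes. The order and signs of the eigenvectors do not affect it. Unless samples are mentioned, $V_k$ denotes the functional at (1).

Let $\lambda_1$ and $\lambda_p$ denote the largest and smallest eigenvalues. The *maximum bias* is
$$B_k(\Sigma,\gamma)=\sup\max\{\lambda_1(\Sigma^{-1}V_k),\,1/\lambda_p(\Sigma^{-1}V_k)\},$$
where the supremum is over $H$ and over the choices of eigenvectors. The estimator is high breakdown (HB) if this number is finite for all $\gamma<1/2$.

Olive and Hawkins (2008) asked for theory that covers the robust estimators actually computed. They singled out OGK as an estimator whose consistency and breakdown had been asserted without proof. Their own estimators use concentration steps, which cannot increase the covariance determinant (Rousseeuw and Van Driessen 1999), and a criterion that screens the resulting fits. OGK has no such descent property. It is usually run for one or two passes, and it supplies a start for the deterministic MCD algorithm of Hubert, Rousseeuw and Verdonck (2012).

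OGK is not affine equivariant, and further passes are meant to reduce the effect of collinearity. One might hope that iterating and screening would give a fast HB estimator with a bias bound free of $\Sigma$. Two numbers measure how far this can go:
$$\gamma_p^{(1)}=\sup\{\gamma:\ \sup_kB_k(\Sigma,\gamma)<\infty\text{ for every }\Sigma\},$$
$$\gamma_p^{(2)}=\sup\{\gamma:\ \sup_\Sigma\inf_kB_k(\Sigma,\gamma)<\infty\}.$$
The first is the breakdown value, at the worst $\Sigma$, when the number of passes is unrestricted. The second is the contamination up to which a well chosen number of passes gives a bound free of $\Sigma$. Theorem 6 shows that both are asymptotic to $1/(\Delta p)$ for a class of scales that includes the median absolute deviation (MAD) and the $\tau$ scale used by Maronna and Zamar.

Limits of order $1/p$ are classical for affine equivariant M-estimators. See Maronna (1976), Dümbgen and Tyler (2005) and Tyler (2014). Those results do not apply to OGK, where every single pass is HB. Maronna and Zamar (2002) studied collinear data by simulation, and proposed outliers orthogonal to the major axis as the unfavorable case. Loh and Tan (2018) gave entrywise error bounds for pairwise covariance estimators. Tarr, Müller and Weber (2016) observed that OGK fails under cellwise contamination, where most cases can be affected. In the constructions below, a fraction of only order $1/p$ of the cases is affected. I know of no earlier lower bound that holds for arbitrarily many passes.

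Section 2 gives upper bounds on the bias. Section 3 shows how outliers can force the iteration along a prescribed path. Section 4 constructs the paths that give the sharp constant.

## 2. WHEN ITERATION IS SAFE

Let $s_-\le1\le s_+$ be the infimum and supremum of $\sigma((1-\gamma)\Phi+\gamma G)$ over univariate distributions $G$. Put
$$\rho=\frac{s_+^2-s_-^2}{s_+^2+s_-^2},\qquad \ell=\log\frac{s_+^2}{s_-^2}.$$

**Assumption (S1):** $0<s_-\le s_+<\infty$ for each $\gamma<1/2$.

**Assumption (S2):** For each $0<\gamma<1/2$ there are a number $L$ and a function $s$ on $[0,\gamma]$, with continuous negative derivative, that have the following property. If $G$ is symmetric, $\gamma G(\{0\})=h$, and $G$ has no other mass in $[-L,L]$, then $\sigma((1-\gamma)\Phi+\gamma G)=s(h)$.

**Assumption (S3):** For some $\Delta>0$, both $s_+-s_-$ and $s(0)-s(\gamma)$ equal $\Delta\gamma+o(\gamma)$ as $\gamma\to0$.

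The dependence of $s$ on $\gamma$ is suppressed in the notation.

**Example 1.** Let $Z\sim\Phi$, with density $\phi$, and let $q=\Phi^{-1}(3/4)$. The normalized MAD is well known to satisfy (S1). It satisfies (S2) with $s=s_M$, where
$$(1-\gamma)\{2\Phi(q\,s_M(h))-1\}+h=\tfrac12.\tag{4}$$
For arbitrary $G$ the median is $O(\gamma)$. Shifting a symmetric interval by $O(\gamma)$ changes its normal probability by $O(\gamma^2)$, and the outliers add between 0 and $\gamma$ to that probability. Hence $s_+=s_M(0)+O(\gamma^2)$ and $s_-=s_M(\gamma)+O(\gamma^2)$. Thus (S3) holds with $\Delta_M=1/(2q\phi(q))\approx2.333$.

Maronna and Zamar use the following version of the Yohai and Zamar (1988) $\tau$ scale:
$$\sigma(Y)^2=b^{-1}E\min\{(Y-\mu_0)^2,9M^2\},\qquad b=E\min(Z^2,9q^2).$$
Here $M$ is the unnormalized MAD, and $\mu_0$ is a biweight mean whose weights vanish beyond $4.5M$ from the median. The bounds on $M$ give (S1), and (S2) holds with
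$$b\,s(h)^2=(1-\gamma)E\min\{Z^2,9q^2s_M(h)^2\}+9(\gamma-h)q^2s_M(h)^2.$$
For arbitrary $G$, the center $\mu_0$ is $O(\gamma)$ and changes the clean term by $O(\gamma^2)$. The outliers contribute between 0 and $9\gamma M^2$, and the resulting bounds increase with $M$. So (S3) holds with
$$\Delta_\tau=\frac{9q^2\{1+2\Delta_M\Pr(|Z|>3q)\}}{2b}\approx2.658.$$

The HB property for fixed $k$ was stated by Maronna and Zamar. The next lemma records how the bound depends on $k$. Its proof uses the log determinant measure of diagonality, familiar from Flury and Gautschi (1986).

**Lemma 1.** Assume (S1), and let $R$ be the correlation matrix of $\Sigma$. For every $H$ and $k$, the eigenvalues of $\Sigma^{-1}V_k$ lie between
$$s_-^2/p\qquad\text{and}\qquad s_+^2\exp\{1+(k+1)p\ell^2\}/\det R.$$

*Proof.* The matrix $C_t=A_t\Sigma A_t^T$ has the same eigenvalues as $V_t^{-1}\Sigma$. Its diagonal entries lie in $[s_+^{-2},s_-^{-2}]$. Its trace is therefore at most $p/s_-^2$, which gives the first bound.

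Let $\bar C_t=pC_t/\mathrm{tr}\,C_t$ and $\psi(z)=z-1-\log z\ge0$. Define
$$\Psi_t=-\log\det\bar C_t=\sum_j\psi(\lambda_j(\bar C_t)).$$
If $R_t$ is the correlation matrix of $C_t$ and the $c_j$ are the diagonal entries of $\bar C_t$, then $\Psi_t=-\log\det R_t+\sum\psi(c_j)$.

Since $|\log c_j|\le\ell$, the last sum is at most $p\ell^2$. For $\ell\le1$ this follows from $e^z-1-z\le z^2$ on $[-1,1]$. For $\ell>1$ it follows from $\sum\psi(c_j)=-\sum\log c_j\le p\ell$.

Let $z_1,\dots,z_p$ be the diagonal entries of $Q_{t+1}\bar C_tQ_{t+1}^T$. They sum to $p$, and $\det R_{t+1}=\det\bar C_t/\prod z_j$. Hence
$$\Psi_0\le-\log\det R+p\ell^2,\qquad \Psi_{t+1}\le\Psi_t-\sum_j\psi(z_j)+p\ell^2.\tag{5}$$
The second bound follows because $\lambda_p(\bar C_k)\ge e^{-1-\Psi_k}$ and $\mathrm{tr}\,C_k/p\ge s_+^{-2}$. □

Lemma 1 also shows that the determinant screening of Olive and Hawkins preserves the HB property. If the chosen pass has determinant at most $\det V_1$, then the lower eigenvalue bound, which is free of $k$, gives an upper bound free of $k$. That upper bound still depends on $\Sigma$. The next theorem removes the dependence when the contamination is small.

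**Theorem 2.** Assume (S1). Let $0<\delta<1$, $p\ge160/\delta$ and $p\rho\le1-\delta$. Then $\sup_kB_k(\Sigma,\gamma)<\infty$ for every $\Sigma$, and
$$B_k(\Sigma,\gamma)\le\frac{12}{\delta}\quad\text{for all}\quad k\ge1+\frac{32}{\delta}\log\frac1{\det R}.$$

*Proof.* Put $w=(s_+^2+s_-^2)/2$. The squared scale of any projection is its clean variance times a number in $[w(1-\rho),w(1+\rho)]$. By (2), for all $j,l$, including $j=l$,
$$|U_{t,jl}/w-C_{t,jl}|\le\rho\,(C_{t,jj}+C_{t,ll})/2\le\rho/s_-^2.$$
The matrix $Q_{t+1}$ diagonalizes $U_t$. So the off-diagonal part of $Q_{t+1}\bar C_tQ_{t+1}^T$ has Frobenius norm at most $p\rho(1+\rho)/(1-\rho)\le1-\delta/2$. Therefore
$$\|\bar C_t-I\|_F^2\le(1-\delta/2)^2+\sum_j(z_j-1)^2.\tag{6}$$
Also $p\ell^2\le5p\rho^2\le5/p\le\delta/32$.

The ratio
$$\frac{\psi(z)}{(z-1)^2}=\int_0^1\frac{1-y}{\{1+y(z-1)\}^{2}}\,dy$$
decreases in $z$. Since $\psi(2)>1/4$, it follows that $\psi(z)\ge\frac14\min\{(z-1)^2,1\}$.

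If $\|\bar C_t-I\|_F>1-\delta/4$, then (6) gives $\sum(z_j-1)^2\ge\delta/4$. Thus $\sum\psi(z_j)\ge\delta/16$, and (5) gives $\Psi_{t+1}\le\Psi_t-\delta/32$.

Otherwise all eigenvalues of $\bar C_t$ are at least $\delta/4$. Monotonicity of the ratio gives $\Psi_t\le\psi(\delta/4)$, and then $\Psi_{t+1}\le\log(4/\delta)$. Combining the two cases,
$$\Psi_k\le\max\{\log(4/\delta),\ -\log\det R-(k-1)\delta/32\}.$$
This proves the first claim. For the stated values of $k$, the eigenvalues of $\bar C_k$ lie between $\delta/(4e)$ and $2+2\log(4/\delta)\le8/\delta$. Finally, $s_+^2$ and $s_-^{-2}$ are at most $161/159$. □

## 3. OUTLIERS THAT STEER THE ITERATION

A pass examines only the projections $b^TA_tx$, where $b$ belongs to
$$\mathcal T=\{e_j\}\cup\{e_j+e_l,\ e_j-e_l:\ j<l\}$$
and the $e_j$ are the coordinate vectors. Under (S2), a distant outlier affects the scale of a projection only through whether it projects to zero. This allows the scales to be adjusted one direction at a time. Fresh outliers for every pass would eventually need too much mass, so the directions must nearly repeat.

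Call an orthogonal matrix $Q$ *admissible* if $Q^T\Lambda Q$ has zero diagonal for some diagonal $\Lambda$ with distinct diagonal entries. Fix a unit vector $u$ and let $P=I-uu^T$.

A *circuit* with period $N$ and factor $0<\kappa\le1$ is a sequence $A_0=I$, $A_t=D_tQ_tA_{t-1}$ with three properties.

i) Each $D_t$ is positive diagonal, each $Q_t$ is admissible, and both sequences have period $N$.

ii) $A_tu=\kappa^tu$ for all $t$, and $A_N=P+\kappa^Nuu^T$.

iii) No two of the vectors $\alpha(r,b)=PA_r^Tb$, for $0\le r<N$ and $b\in\mathcal T$, are linearly dependent.

Since $A_{t+N}=A_tA_N$, a circuit satisfies
$$A_t^Tb=\alpha(r,b)+\kappa^t(u^Tb)u\qquad\text{when }t\equiv r\pmod N.\tag{7}$$

Let $\Sigma_0$ be positive semidefinite with null space spanned by $u$. The circuit is *balanced* for $(\Sigma_0,\gamma)$ if there are positive numbers $m$ and $h(r,b)$, with $m+\sum h(r,b)<\gamma$, such that the numbers
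$$\sigma(r,b)=\{\alpha(r,b)^T\Sigma_0\,\alpha(r,b)\}^{1/2}\ s\big(h(r,b)+m\,1\{u^Tb=0\}\big)$$
satisfy
$$\sigma(r,e_j)=1,\qquad\sigma(r,e_j+e_l)=\sigma(r,e_j-e_l).\tag{8}$$

**Lemma 3.** Assume (S2), and take a circuit that is balanced for $(\Sigma_0,\gamma)$. There is $\theta_0>0$ such that the following holds for $\mu=0$ and $\Sigma=\Sigma_0+\theta uu^T$ with $0<\theta<\theta_0$. For every $k$ there is a symmetric, finitely supported $H$ for which $U_0,\dots,U_{k-1}$ have simple eigenvalues and
$$V_t=(A_t^TA_t)^{-1},\qquad u^TV_tu\ge\kappa^{-2t}\qquad(t\le k).$$
If $\kappa=1$, a single $H$ works for all $t$.

*Proof.* Let $W_r=Q_{r+1}^T\Lambda_rQ_{r+1}$ have zero diagonal and simple eigenvalues. For a small $\eta>0$, change the numbers $h(r,e_j+e_l)$ slightly so that the second equation in (8) becomes
$$\sigma(r,e_j+e_l)^2-\sigma(r,e_j-e_l)^2=4\eta W_{r,jl}.$$
This is possible because $s$ is continuous and strictly decreasing. The masses remain positive with total less than $\gamma$. It now suffices to arrange that
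$$\sigma(b^TA_tx)=\sigma(r,b)\qquad(t\le k,\ t\equiv r,\ b\in\mathcal T).\tag{9}$$
Indeed, (9) says that $A_tx$ has unit scales and that (2) equals $I+\eta W_r$. By induction the iteration follows the circuit, up to the order and signs of the coordinates.

By (7), the clean variance of $b^TA_tx$ is $\alpha^T\Sigma_0\alpha+\theta\kappa^{2t}(u^Tb)^2$, where $\alpha=\alpha(r,b)$. The effect of the second term can be cancelled by increasing the argument of $s$ by some $f(t,b)\ge0$. We have $f(t,b)=0$ when $u^Tb=0$. Since $s'$ is bounded away from zero, $f(t,b)\le K\theta\kappa^{2t}$ for small $\theta$, with $K$ free of $t$ and $\theta$.

Suppose $\kappa<1$. Choose $\theta_0$ so that $m+\sum h(r,b)+\sum_{t\ge0}\sum_bf(t,b)<\gamma$ for $\theta<\theta_0$. This choice does not involve $k$. Divide the mass $\gamma$ among lines through the origin as follows.

- Give mass $m$ to the line spanned by $u$.
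- For each $(r,b)$, give mass $h(r,b)$ to a line orthogonal to $u$ and to $\alpha(r,b)$, but to no other $\alpha(r',b')$. Such a line exists by iii).
- For each $t\le k$ and each $b$ with $u^Tb\ne0$, give mass $f(t,b)$ to a line orthogonal to $A_t^Tb$, but to no other $A_{t'}^Tb'$ with $t'\le k$. Such a line exists because, by iii) and (7), none of those vectors is parallel to $A_t^Tb$.
- Give the remaining mass to a line orthogonal to none of the $A_t^Tb$ with $t\le k$.

The total mass on lines orthogonal to $A_t^Tb$ is exactly
$$h(r,b)+m1\{u^Tb=0\}+f(t,b).$$
Split the mass of each line equally between two opposite points. Only finitely many projections are involved, so the points can be placed far enough out that every nonzero projection exceeds $L$ clean standard deviations. Then (S2) gives (9).

If $\kappa=1$, then $f(t,b)$ and $A_t^Tb$ depend only on $(r,b)$. For small $\theta$, add $f(r,b)$ to $h(r,b)$ and omit the third family of lines. The resulting $H$ gives (9) for all $t$.

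Finally, $u^TV_tu=\|A_t^{-T}u\|^2\ge(u^TA_t^{-1}u)^2=\kappa^{-2t}$. □

The next example uses about twice the critical contamination, but its growth rate is explicit.

**Example 2.** Let $g\ge8$ be a power of 2 and let $p=2g-1$. Assume (S2) and $s(\gamma)^2<(1-2/g)s(0)^2$. Take an orthogonal $g\times g$ matrix with entries $\pm g^{-1/2}$ and a constant first row, and delete that row to obtain $G$. Let $J$ be the $g\times g$ matrix of ones. Put $\kappa^2=(g-2)/(g-1)$ and
$$Q=\begin{pmatrix}J/g&G^T\\G&0\end{pmatrix},\quad D=\begin{pmatrix}\kappa I_g&0\\0&\kappa^{-1}I_{g-1}\end{pmatrix},\quad u=\begin{pmatrix}\mathbf 1/\sqrt g\\0\end{pmatrix},\quad A_t=(DQ)^t.$$

The matrix $Q$ is orthogonal. It is admissible, as one sees by taking distinct entries of $\Lambda$ that sum to zero on each block. It fixes $u$ and exchanges the zero-sum vectors of the first block with the second block. Hence ii) holds with $N=2$.

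For iii), two members of $\mathcal T$ involve at most four coordinates, so they are not parallel modulo $u$. This handles two vectors with the same $r$. Next, a column of $G$, or the sum or difference of two columns, has at least $g/2-1\ge3$ nonzero entries. Write $b=(b_1,b_2)$ by blocks, and suppose $\alpha(1,b)$ is parallel to $\alpha(0,\tilde b)$. Comparing second blocks forces $b_1=0$. Comparing first blocks then makes $b_2$ a nonzero multiple of $G\tilde b_1$, which is impossible.

For small $h>0$, define $m$, $v_1$ and $v_2$ by
$$s(h+m)^2=(1-2/g)s(h)^2,\qquad v_1(1-1/g)s(h)^2=1,\qquad v_2\,s(h+m)^2=1.$$
Let $\Sigma_0=\mathrm{diag}\{v_1(I-J/g),\,v_2I\}$. Since $v_1/v_2=\kappa^2$, we have $A_1\Sigma_0A_1^T=\Sigma_0$. Then (8) holds with every $h(r,b)=h$. The total mass is below $\gamma$ for small $h$, because $m$ tends to a limit below $\gamma$ as $h\to0$.

Lemma 3 therefore gives a fixed $\Sigma$ such that, for each $k$, some $H$ produces
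$$\lambda_1(V_k)\ge\left(\frac{p-1}{p-3}\right)^k.$$
With the MAD and $p=31$, equation (4) shows that $\gamma=0.03$ suffices, and the bound is $(15/14)^k$. Under (S1)–(S3), the example needs only $\gamma=O(1/p)$. For such $\gamma$, Lemma 1 allows growth of at most $\exp\{O(k/p)\}$, so the exponent has the right order.

## 4. THE SHARP LIMIT

To match Theorem 2, the vector $u$ must be spread over all $p$ coordinates. From now on $u=\mathbf 1/\sqrt p$. The circuit is closed by a controllability argument of the kind used by Jurdjevic and Sussmann (1972).

**Lemma 4.** For $p\ge15$ there is a circuit with $\kappa=1$ in which every $A_t$ is orthogonal. There are also circuits with the same period $N$ and with $\kappa<1$ whose matrices $A_0,\dots,A_{N-1}$ are arbitrarily close to those of the first circuit.

*Proof.* *Step 1: a family of admissible matrices.* For $\nu\in\{4,5\}$, let $F_\nu$ be the real $\nu\times\nu$ circulant whose eigenvalues $f_j$ at the Fourier frequencies $j$ modulo $\nu$ are $f_{\pm1}=e^{\pm i\varphi}$ and $f_j=1$ otherwise. Here $4\cos\varphi=4-\nu$. This matrix is a rotation fixing $\mathbf 1$.

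The entrywise square of $F_\nu$ is a circulant whose eigenvalue at frequency 1 is
$$\nu^{-1}\sum_jf_jf_{1-j}=\nu^{-1}(\nu-4+4\cos\varphi)=0.$$
So that square and its transpose annihilate the vector with entries $\cos(2\pi j/\nu+\omega)$. These entries are distinct and nonzero for suitable $\omega$.

Split $1,\dots,p$ into consecutive *blocks* of length 4 or 5, and let $F$ be the corresponding direct sum of matrices $F_\nu$. By scaling the null vectors differently on different blocks, we obtain distinct numbers $\xi_1,\dots,\xi_p$ with $\sum_i\xi_iF_{il}^2=0$ for every $l$.

Also split the coordinates into the five residue *classes* modulo 5. Each class has at least three members and meets each block at most once. Let $O$ be any direct sum of rotations on the classes. At most one term of $\sum_lF_{il}O_{lj}$ is nonzero, so
$$\sum_i\xi_i(FO)_{ij}^2=\sum_lO_{lj}^2\sum_i\xi_iF_{il}^2=0.$$
Thus $Q=FO$ is admissible. The same is true with $F^T$ in place of $F$, and after any relabeling of the coordinates. Call each such choice a *layout*.

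When $d=Q\mathbf 1$ has positive entries, call $M=\mathrm{diag}(d)^{-1}Q$ a *move*, with parameter $O$. Then $Mu=u$. Since $\sum d_j^2=p$, the arithmetic–geometric mean inequality gives
$$\det M\ge1,\quad\text{with equality only if }d=\mathbf 1.\tag{10}$$
The move is *neutral* if $O\mathbf 1=\mathbf 1$, in which case $M=Q$. For each layout, the neutral parameters form a connected analytic manifold.

*Step 2: a product that can be adjusted.* Let $\mathcal L$ be the group of invertible matrices fixing $u$, and let $\mathcal G\cong SO(p-1)$ be its subgroup of rotations.

Any neutral parameter $O=F^T(FO)$ is a product of two neutral moves, and any three coordinates can be put in one class. The rotations that fix $\mathbf 1$ and involve only three coordinates generate $\mathcal G$, since their generators span its Lie algebra. Hence every element of $\mathcal G$ is a product of neutral moves.

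Let $K$ be skew symmetric and act separately on the classes. The move with parameter $e^{zK}$, followed by the move $F^T$, has product $I$ at $z=0$. The derivative of the product there is
$$X=K-F^T\mathrm{diag}(FK\mathbf 1)F.$$
This lies in $\mathcal X=\{X:Xu=0,\ \mathrm{tr}X=0\}$.

Under conjugation by $\mathcal G$, the space $\mathcal X$ is a sum of three irreducible representations of different dimensions. They correspond to the skew part of $PXP$, the traceless symmetric part of $PXP$, and the row $u^TX$. The derivatives above have a nonzero component in each:

- If $K\ne0$ and $K\mathbf 1=0$, then $X=K$ is a nonzero member of the first.
- If $a=FK\mathbf 1\ne0$, the symmetric part of $PXP$ is $-F^TP\,\mathrm{diag}(a)PF$. This is nonzero, since otherwise $a_i+a_j=0$ for all $i\ne j$.
- In the same case, $u^TX=-2(Ku)^T\ne0$.

So the conjugates of these derivatives span $\mathcal X$. The conjugates of those with $K\mathbf 1=0$ span the Lie algebra of $\mathcal G$.

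Carry out finitely many such conjugations by neutral moves and concatenate the results. This gives a sequence of layouts, with joint parameter $z$ and product $\Pi(z)$, and a neutral value $z_0$ with $\Pi(z_0)=I$. Write $J_c=uu^T+cP$. The tangent space of $\mathcal L$ at $I$ is spanned by $\mathcal X$ and $P$. Hence the following hold for $z$ near $z_0$ and $c$ near 1.

a) The restriction of $\Pi$ to neutral parameters is a submersion into $\mathcal G$.

b) The map $(z,c)\mapsto J_c^{-1}\Pi(z)$ is a submersion into $\mathcal L$.

*Step 3: removing parallel vectors.* Use three copies of this sequence, with $N$ moves in all. Let $\mathcal Z$ be the set of neutral $(z_1,z_2,z_3)$ near $(z_0,z_0,z_0)$ with $\Pi(z_3)\Pi(z_2)\Pi(z_1)=I$. By a), the projection of $\mathcal Z$ onto any two of the three parameters is an open map. Every point of $\mathcal Z$ satisfies i) and ii) with $\kappa=1$.

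Condition iii) holds for two vectors with the same $r$, because $p>4$. For $r<r'$, a failure means that $Q_{r'}\cdots Q_{r+1}Pb$ is parallel to $P\tilde b$ for some $b,\tilde b\in\mathcal T$. Equivalently, the product along the other arc of the cycle sends $P\tilde b$ to a multiple of $Pb$. One of the two arcs involves at most two of the three copies. So the failure is an analytic condition on the neutral parameters of two copies.

This condition does not hold identically. Vary only the parameter $O$ of the first move of the arc. Every $b\in\mathcal T$ is nonconstant on some class, and the classes have at least three members. Thus $OPb$ takes infinitely many values of the same length, and at most two of them satisfy the condition.

Each possible failure therefore defines a closed nowhere dense subset of $\mathcal Z$. There are finitely many, so some point of $\mathcal Z$ avoids them all. This point gives the first circuit.

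*Step 4: making the circuit shrink.* Change $z_1$ slightly so that one move is not neutral, and keep $z_2$. By b), a small change of $z_3$ gives $M_N\cdots M_1=J_c$ for some $c$ near 1. By (10),
$$c^{p-1}=\prod_t\det M_t>1.$$
Put $\kappa=c^{-1/N}<1$ and $A_t=\kappa^tM_t\cdots M_1$, repeating the moves periodically. Then i) and ii) hold. Condition iii) is preserved by small changes. □

**Theorem 5.** Assume (S2). Let $p\ge15$, and suppose
$$s(\gamma)^2<(1-2/p)\,s(0)^2.\tag{11}$$
There are $v>0$, $\theta_0>0$ and $0<\kappa<1$ such that the following hold for $\mu=0$ and each equicorrelated covariance matrix $\Sigma=vP+\theta uu^T$ with $0<\theta<\theta_0$.

(a) There is a finitely supported $H$ for which $V_t=I$ for all $t$. Thus every pass overstates the variance along $u$ by the factor $1/\theta$.

(b) For every $k$ there is a finitely supported $H$ for which $u^TV_tu\ge\kappa^{-2t}$ for all $t\le k$. In particular, $B_k(\Sigma,\gamma)\ge\kappa^{-2k}/\theta$.

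*Proof.* Take the orthogonal circuit of Lemma 4. For small $h>0$, define $m$ and $v$ by
$$s(h+m)^2=(1-2/p)s(h)^2,\qquad v(1-1/p)s(h)^2=1.$$
By (11), $m$ exists and tends to a limit in $(0,\gamma)$ as $h\to0$. Fix $h$ so that $m+Np^2h<\gamma$. Note that $\mathcal T$ has $p^2$ members.

The squared length of $\alpha(r,b)$ is $1-1/p$ for a coordinate, $2-4/p$ for a sum, and 2 for a difference. Only the differences have $u^Tb=0$. So (8) holds with $\Sigma_0=vP$ and all $h(r,b)=h$. Lemma 3 gives (a).

Now take a circuit with $\kappa<1$ close to the orthogonal one. Small changes to $h(r,e_j)$ and $h(r,e_j+e_l)$ restore (8), with the same $\Sigma_0$ and $m$. The masses stay positive with total less than $\gamma$. Lemma 3 gives (b). □

In (a) all passes return the same matrix, and $\theta$ is arbitrarily small. So no stopping rule or screening criterion has bias bounded over $\Sigma$, even if it inspects the whole infinite sequence. For the MAD, (4) shows that (11) holds with $\gamma=0.023$ when $p=20$ and with $\gamma=0.011$ when $p=40$.

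**Theorem 6.** Assume (S1)–(S3). Then $p\gamma_p^{(1)}\to1/\Delta$ and $p\gamma_p^{(2)}\to1/\Delta$ as $p\to\infty$.

*Proof.* The models (1) are nested, so $B_k$ is nondecreasing in $\gamma$. Let $\gamma=a/(\Delta p)$ with $a>0$ fixed.

If $a<1$, then $p\rho\to a$ by (S3). Theorem 2 with $\delta=(1-a)/2$ shows that both thresholds are at least $\gamma$ for large $p$.

If $a>1$, then $p\{1-s(\gamma)^2/s(0)^2\}\to2a>2$, so (11) holds for large $p$. Theorem 5(b) gives $\gamma_p^{(1)}\le\gamma$. Letting $\theta\to0$ in Theorem 5(a) gives $\gamma_p^{(2)}\le\gamma$. □

**Example 3.** OGK is often followed by reweighting, which computes the classical estimator from the cases with small OGK distances. This need not repair the damage. Use the median and the MAD, and take $\gamma\le0.05$ in Theorem 5. The location estimate is 0 by symmetry, so the squared distance after $k$ passes is $\|A_kx\|^2$.

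In the proof, take the perturbations small enough that the prescribed scales of the sums are below 2 and that $A_r^TA_r\succeq0.99I$ for $r<N$. Equation (4) remains valid whenever each nonzero projected outlier exceeds $q\approx0.6745$ times the prescribed scale. Hence the mass $m$ may be placed at the two points $\pm0.7\sqrt p\,\kappa^{-k}u$ on the minor axis, with $\kappa=1$ in case (a). These outliers have squared distance $0.49p$.

For a clean case, $\|A_kx\|^2\ge0.99\|Px\|^2$, and $\|Px\|^2/v\sim\chi^2_{p-1}$. By (4), $s(0)^2\le1.13$, so $v\ge p/\{1.13(p-1)\}$. The Chernoff bound shows that a clean case has squared distance at most $0.49p$ with probability at most
$$\Pr\{\chi^2_{p-1}\le0.57(p-1)\}\le(0.57e^{0.43})^{(p-1)/2}<0.4.$$
So these outliers lie within the median distance. Any reweighting rule with a cutoff at or above the median distance keeps them. Its variance along $u$ is then at least $0.49\,mp\,\kappa^{-2k}$, while the true variance is $\theta$.

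## 5. CONCLUSIONS

At the normal model, OGK with a fixed number of passes has the HB property that Olive and Hawkins (2008) questioned. Their determinant screening preserves this property for any number of passes. Neither iteration nor screening gives a bias bound free of $\Sigma$ beyond a contamination of about $1/(\Delta p)$. At the same level, unscreened iteration loses any bound free of $k$. Under (S1)–(S3), both limits are attained asymptotically, including the constant.

The lower bounds for $V_k$ also describe large samples. The MAD and the $\tau$ scale are weakly continuous at contaminated normal distributions, and the matrices $U_t$ in Lemma 3 have simple eigenvalues. By induction on the passes, the estimator computed from an iid sample converges almost surely to $V_k$ for each fixed $k$ covered by the construction.

The examples are worst cases. The covariance matrices are nearly singular, the sample size needed may be very large, and the outlier distribution in Theorem 5(b) depends on $k$. The lower bounds are not proved for scales based on pairwise differences, such as $Q_n$. Whether a contamination of order $1/p$ can make the maximum bias diverge at $\Sigma=I$ remains open.
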